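\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Rc}{\mathcal{R}}

\begin{document}
\title{Tight Convergence Rates for Sparse Decentralized Personalized
Federated Learning with Model Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized Federated Learning (DFL) with personalized sparse masks trains small models without a server. In the DA-DPFL method of Long et al., each of $K$ clients also waits for some of its $M$ random neighbors and reuses the models they have trained in the same round. The existing convergence theorem assumes that neighboring masks overlap completely, and its rate does not improve with $K$.

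We prove a non-convex convergence bound for arbitrary masks, with an explicit cost for changing them. If the masks are fixed and each parameter is kept by at least $n\ge2$ clients, the leading term after $T$ rounds of $E_l$ local steps is $\sqrt{(\sigma_l^2/E_l+\beta\zeta^2)/(nT)}$. Here $\sigma_l^2$ is the gradient noise, $\zeta^2$ is the heterogeneity, and $\beta=(K-1-M)/(nM)$. For $M<K/2$, we prove a lower bound for the method that matches both this term and the next one up to absolute constants. The worst-case rate is the same for every waiting threshold.
\end{abstract}

\begin{IEEEkeywords}
Personalized Federated Learning, Decentralized Federated Learning, Model Pruning, Linear Speedup, Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}
Training a deep neural network across many devices is limited by what each device can compute and transmit. Federated Learning (FL) \cite{mcmahan} saves communication through local steps. Decentralized FL (DFL) removes the server, and Personalized FL (PFL) with sparse masks lets every client train a small subnetwork suited to its data \cite{dai}. The DA-DPFL method of Long, Wang, Anagnostopoulos and Bi \cite{long} combines these ideas with progressive pruning and with \textit{model reuse}: clients train in a random order, and a client may wait for up to $N$ earlier neighbors in order to aggregate their newly trained models.

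Theorem 1 of \cite{long} states an $\mathcal{O}(1/\sqrt T)$ rate for this method. Its Assumption 3 replaces the coordinate-wise denominator of the aggregation by a constant. This requires every neighbor to keep every parameter that the client keeps, so it excludes personalized masks. Moreover, the bound does not improve with the number of clients, and its leading term grows with the numbers of neighbors and local steps. Standard DFL theory does not fill this gap. Each parameter has its own random mixing matrix, these matrices do not preserve averages, and reuse makes the gradients of a round depend on the matrices of that round.

We resolve these difficulties without modifying the aggregation or the local training.\\
\textbf{Our contributions are:}
\textbf{(i)} We bound the stationarity error for arbitrary masks, every $M\ge1$ and every $N$, with linear speedup in the parameter coverage and the number of local steps (Theorem~\ref{thm:upper}). Masks may change adaptively, at an explicit cost.
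\textbf{(ii)} For fixed masks, we remove the heterogeneity assumptions altogether (Corollary~\ref{cor:free}).
\textbf{(iii)} We prove a matching lower bound that holds for every constant stepsize (Theorem~\ref{thm:lower}).
\textbf{(iv)} We compute the exact factor by which full reuse lengthens the mean step (Proposition~\ref{prop:q}).

\section{Related Work}
\textbf{Efficient FL:} Sparse training removes and regrows weights as it proceeds \cite{evci}. For server-based training of different submodels, \cite{zhou,wu} prove convergence to a neighborhood of a stationary point of the dense objective. The role of the minimum coverage of a parameter was identified in \cite{zhou}. MAST \cite{mast} takes the sparsified objective itself as the target.

\textbf{Personalized FL:} The masked objective and aggregation rule studied here are those of DisPFL \cite{dai}, which DA-DPFL extends. Ding et al.\ \cite{ding} observed, with a server, that averaging a parameter over the clients that use it acts as a diagonal preconditioner. Our weighted gradient norm reflects this observation.

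\textbf{Decentralized FL:} Koloskova et al.\ \cite{koloskova} analyze local steps with doubly stochastic mixing; see \cite{takezawa,versini} for recent refinements of decentralized SGD theory. The closest rate to ours is that of Epidemic Learning \cite{devos}, where dense models are pushed to $M$ random peers after one parallel step. In our notation it is
\begin{equation}\label{eq:el}
\mathcal O\bigg(\sqrt{\frac{\mu\Delta(\sigma_l^2+\zeta^2/M)}{KT}}
+\Big(\frac{\mu^2\Delta^2(\sigma_l^2+\zeta^2)}{MT^2}\Big)^{1/3}+\frac{\mu\Delta}{T}\bigg).
\end{equation}
A robust pull-based variant appears in \cite{elmrini}. Recent methods exchange model fragments \cite{mosaic} or random coordinates \cite{sha}, or train subnetworks synchronously on an undirected graph \cite{tian}. Sequential FL \cite{lilyu} passes a single model through the clients. We know of no earlier tight rate for random neighborhoods with heterogeneous masks or reuse.

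Our upper bound follows the descent-and-consensus scheme of \cite{koloskova}. It also uses two familiar facts: a constant stepsize leaves each client at an offset from consensus, and Jacobi and Gauss--Seidel iterations have the same fixed points. Corollary~\ref{cor:free} controls gradients by function values, as in \cite{khaled}. The piecewise quadratic in our lower bound is the device used for Local SGD in \cite{woodworth,glasgow}.

\section{Problem Fundamentals \& Preliminaries}
There are $K\ge2$ clients with losses $f_k:\mathbb R^d\to\mathbb R$. In round $t=0,\dots,T-1$, client $k$ has a mask $\m_k^t\in\{0,1\}^d$ and a model $\om_k^t=\m_k^t\odot\om_k^t$. The masked PFL objective \cite{dai,long} is
\begin{equation}
F^t(\w)=\frac1K\sum_{k=1}^K f_k(\m_k^t\odot\w).
\end{equation}
Client $k$ is a \textit{holder} of coordinate $i$ if $\m_k^t[i]=1$, and $n_i^t$ is the number of holders. Sums over coordinates omit those without holders. The global model and the disagreement are
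\[
\w^t[i]=\frac1{n_i^t}\sum_k\om_k^t[i],\qquad
\Xi^t=\frac1K\sum_k\|\om_k^t-\m_k^t\odot\w^t\|^2 .
\]
Let $2\le n\le K$ be an integer such that $n_i^t\ge n$ whenever $n_i^t\ge2$. The choice $n=2$ is always valid. Put $n_0=1$ if some coordinate can have exactly one holder, and $n_0=n$ otherwise. The network enters our bounds through
\begin{equation}
\beta=\frac{K-1-M}{nM}.
\end{equation}
The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants.

\section{The DA-DPFL Framework}
\subsection{Learning Scheduling Policy}
Each round draws a fresh \textit{schedule}. It consists of a uniformly random order of the clients and, independently for each $k$, a uniformly random set $\Gc_k$ of $M$ other clients, where $1\le M\le K-1$. It may also include independent, identically distributed client speeds.

The \textit{prior} neighbors of $k$ are the members of $\Gc_k$ that precede $k$. A \textit{reuse rule} selects a subset $\Rc_k$ of them. It may be any function of this prior set, the order and the speeds that commutes with relabeling the clients. Examples are the $N$ earliest prior neighbors, or the $N$ with the highest speeds, for any threshold $0\le N\le M$. The case $N=0$ is the parallel schedule of DisPFL. The case $N=M$, \textit{full reuse}, is the one treated in the proof in \cite{long}.

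\subsection{Mask-based Model Aggregation}
Let $\om_j^{t+}$ be the model of client $j$ after its training in round $t$. Client $k$ forms
\begin{equation}\label{eq:agg}
\z_{k,0}^t=\m_k^t\odot
\frac{\om_k^t+\sum_{j\in\Gc_k\setminus\Rc_k}\om_j^t+\sum_{j\in\Rc_k}\om_j^{t+}}
{\m_k^t+\sum_{j\in\Gc_k}\m_j^t},
\end{equation}
with coordinate-wise division and $0/0=0$. It then takes $E_l$ stochastic gradient steps,
\begin{equation}
\z_{k,\tau+1}^t=\z_{k,\tau}^t-\eta\,\m_k^t\odot\nabla\hat f_k(\z_{k,\tau}^t),\qquad
\om_k^{t+}=\z_{k,E_l}^t .
\end{equation}
We write $\w^{t+}$ and $\Xi^{t+}$ for the global model and disagreement of the models $\om_k^{t+}$ under the masks $\m_k^t$.

\subsection{Dynamic Pruning Policy}
Between rounds, new masks are chosen by any rule that depends on the history, and $\om_k^{t+1}=\m_k^{t+1}\odot\om_k^{t+}$. This includes the pruning and regrowth rules of \cite{long}. Let $Q\in[1,T]$ be such that the expected number of transitions at which some mask changes is at most $Q-1$. Let $F_*$ be a deterministic lower bound on the objectives $F^t$, and let $\Delta>0$ satisfy
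\begin{equation}\label{eq:Delta}
\Delta\ge F^0(\w^0)-F_*+\mu\Xi^0+\sum_{t=0}^{T-2}\E\Big[\big(F^{t+1}(\w^{t+1})-F^t(\w^{t+})\big)_++\mu\big(\Xi^{t+1}-\Xi^{t+}\big)_+\Big],
\end{equation}
where $\mu$ is the smoothness constant below. For fixed masks and a \textit{common initialization} $\om_k^0=\m_k^0\odot\w^0$, we can take $Q=1$, and the right side of \eqref{eq:Delta} is the usual initial gap.

\section{Theoretical Analysis}
\begin{assumption}\label{as:smooth}
\textbf{Smoothness:} Every $\nabla f_k$ is $\mu$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:noise}
\textbf{Bounded noise:} Each stochastic gradient uses a fresh sample, is unbiased, and satisfies $\E\|\nabla\hat f_k(\z)-\nabla f_k(\z)\|^2\le\sigma_l^2$.
\end{assumption}
\begin{assumption}\label{as:het}
\textbf{Heterogeneity among holders:} For all masks that occur and all $\w$,
\[
\min_{\mathbf u\in\mathbb R^d}\frac1K\sum_k\big\|\m_k\odot\big(\nabla f_k(\m_k\odot\w)-\mathbf u\big)\big\|^2\le\zeta^2 .
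\]
\end{assumption}
The minimum is attained by averaging each coordinate of the gradients over its holders. For a common mask, Assumption~\ref{as:het} follows from the usual bound $\frac1K\sum_k\|\nabla f_k-\nabla f\|^2\le\sigma_g^2$, where $f=\frac1K\sum_kf_k$, with $\zeta=\sigma_g$.

\begin{proposition}\label{prop:q}
Consider a coordinate with $\nu\ge2$ holders. Let $D$ be the number of holders in the neighborhood of a given holder, and put $q=\frac{\nu}{\nu-1}\E\frac{D}{D+1}$ and $\beta_\nu=\frac{K-1-M}{\nu M}$. Then
\begin{equation}\label{eq:q}
1+\beta_\nu\le 1/q\le1+2\beta_\nu .
\end{equation}
If local training adds the same amount $u$ to this coordinate at every holder, the global model moves in expectation by $\kappa u$, where
\begin{equation}\label{eq:kappa}
1\le\kappa\le\frac{(1+q/\nu)^\nu-1}{q}<e-1 .
\end{equation}
The first inequality is an equality without reuse, and the second is an equality under full reuse.
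\end{proposition}
\begin{proof}
See Appendix~\ref{app:select}.
\end{proof}

We measure stationarity and consensus by
\[
G_t=\E\sum_i\frac{K}{n_i^t}\big(\partial_iF^t(\w^t)\big)^2\ \ge\ \E\|\nabla F^t(\w^t)\|^2,\qquad
Z_t=\max_{0\le\tau<E_l}\frac1K\sum_k\E\|\z_{k,\tau}^t-\m_k^t\odot\w^t\|^2 .
\]
Put $\gamma=\eta E_l$, $s^2=\sigma_l^2/E_l$, $\iota=1-1/E_l$, and
\begin{equation}
V=\frac{s^2}{n_0}+\Big(\beta+\frac QT\Big)\frac{\zeta^2}{n},\qquad
U=(\beta+\iota)s^2+(\beta+\beta^2+\iota)\zeta^2,\qquad
R_T=\sqrt{\frac{\mu\Delta V}{T}}+\Big(\frac{\mu\Delta\sqrt U}{T}\Big)^{2/3}.
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:smooth} to~\ref{as:het}, for every reuse rule, every $T\ge1$ and every $0<\gamma\le c/((1+\beta)\mu)$,
\begin{equation}\label{eq:upper}
\frac1T\sum_{t<T}(G_t+\mu^2Z_t)\lesssim\frac{\Delta}{\gamma T}+\mu\gamma V+\mu^2\gamma^2U .
\end{equation}
In particular, for $\gamma=c\min\big\{\frac1{(1+\beta)\mu},\,(\frac{\Delta}{\mu VT})^{1/2},\,(\frac{\Delta}{\mu^2UT})^{1/3}\big\}$,
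\begin{equation}\label{eq:tuned}
\frac1T\sum_{t<T}(G_t+\mu^2Z_t)\lesssim R_T+\frac{(1+\beta)\mu\Delta}{T}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:free}
Let the masks be fixed, the initialization common, and $\Delta\ge F^0(\w^0)-\frac1K\sum_k\inf f_k$. Then \eqref{eq:tuned} holds under Assumptions~\ref{as:smooth} and~\ref{as:noise} alone, with $\zeta^2$ replaced by $4\mu\Delta$ in $U$ and $V$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:upper} for both statements.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $K$, $M<K/2$, $n$, $E_l$, $\mu$, $\Delta$, $\sigma_l$, $\zeta$ and a reuse rule, and let $T\ge C(\beta+1/\beta)$. Let $\mathcal P$ be the class of problems that satisfy Assumptions~\ref{as:smooth} to~\ref{as:het} and \eqref{eq:Delta}, with fixed masks ($Q=1$), common initialization and $n_0=n$. For every $\eta>0$, some problem in $\mathcal P$ with convex losses has
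\begin{equation}\label{eq:lower}
\frac1T\sum_{t<T}G_t\gtrsim\min\Big\{\mu\Delta,\ \frac{\Delta}{\gamma T}+\theta V+\theta^2U\Big\},\qquad
\theta=\min\Big\{\mu\gamma,\frac1{1+\beta}\Big\}.
\end{equation}
Consequently, once $R_T\le\min\{\mu\Delta,U/(1+\beta)^2\}$,
\begin{equation}\label{eq:tight}
\inf_{\eta>0}\ \sup_{\mathcal P}\ \frac1T\sum_{t<T}G_t\asymp R_T .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
In \cite[Theorem 1]{long}, the constant $S_1$ is at least $\eta^2ME_l$. After tuning $\eta$, that bound is therefore at best of order $\sqrt{\mu\Delta E_l(\sigma_l^2+M\sigma_g^2+M\sigma_p^2)/T}$, where $\sigma_p$ is a further dissimilarity constant. For a fixed common mask we have $n=n_0=K$ and $\beta<1/M$, so the leading term of \eqref{eq:tuned} is at most
\[
\sqrt{\frac{\mu\Delta\,(\sigma_l^2/E_l+\sigma_g^2/M)}{KT}} .
\]
The number of rounds due to noise falls by a factor $KE_l^2$, the number due to heterogeneity falls by a factor $KE_lM^2$, and $\sigma_p$ disappears. Long et al.\ evaluate the gradient at the average $\tilde\om^t$ of the aggregated models \eqref{eq:agg}. With this average taken over holders, Jensen's inequality and smoothness give $\E\|\nabla F^t(\tilde\om^t)\|^2\le2(G_t+\mu^2Z_t)$, so our bound covers that point too.
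\end{remark}

\begin{remark}
For dense models, $E_l=1$ and $N=0$, \eqref{eq:tuned} is the pull-based counterpart of \eqref{eq:el}, up to a term of order $1/T$. Theorem~\ref{thm:lower} shows that, for pulling, both of its main terms are unavoidable. With masks, the rate changes regime at $nM\asymp K$. Above this threshold, a holder typically meets another holder in each round. Below it, the heterogeneity part of $U$ grows as $(K/(nM))^2$.
\end{remark}

\begin{remark}
Long et al.\ attribute to reuse the factor $\frac{3M+2}{2M+2}$. For $\nu=K$, this is the sum of the first two terms in the binomial expansion of the exact factor in \eqref{eq:kappa}. The remaining terms count longer chains of reuse. For $K=100$ and $M=10$ the two values are about $1.45$ and $1.63$. By \eqref{eq:tight}, the threshold $N$ can change the worst-case rate only by an absolute constant, in either direction.
\end{remark}

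\begin{remark}
Removing holders cannot increase a sum of squared deviations from the mean. Pure pruning therefore has $\Xi^{t+1}\le\Xi^{t+}$, and adds to \eqref{eq:Delta} only the loss increases it causes. With losses in $[0,1]$ and common initialization, $\Delta=Q$ is then valid. If weights are dropped and regrown in every round, $\Delta$ may grow with $T$, and \eqref{eq:tuned} gives convergence only when $\Delta=o(T)$.
\end{remark}

\section{Conclusions}
For fixed masks and $M<K/2$, we have determined the worst-case rate of DA-DPFL up to absolute constants. The method has linear speedup in the parameter coverage, and reuse affects the rate only by a constant factor. The lower bound concerns this method with a constant stepsize and the round-averaged measure $G_t$; it is not a bound for all algorithms. We do not claim that the cost of changing masks is optimal. Static topologies, and reuse rules that depend on a neighbor's own waiting time, are outside our model.

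\appendix[Convergence Analysis]

\subsection{Client Selection Analysis}\label{app:select}
Fix a round and a coordinate with $\nu\ge2$ holders. Up to the end of Lemma~\ref{lem:mix}, expectations are conditional on the history before the round. Conditioning on the order includes conditioning on the speeds. Vectors and matrices are indexed by the holders, $X_k$ is row $k$ of a matrix $X$, $e_k$ is a unit vector, and $\Pi=I-\one\one^\top/\nu$.

Let $D_k$ be the number of holders in $\Gc_k$. Put $P_{kj}=1/(D_k+1)$ for $j\in\Gc_k\cup\{k\}$ and $B_{kj}=P_{kj}$ for $j\in\Rc_k$, with all other entries zero. In the order of the round, $B$ is strictly lower triangular. Define
\begin{equation}\label{eq:W}
H=(I-B)^{-1}=\sum_{r\ge0}B^r,\qquad h=H^\top\one,\qquad W=H(P-B)=I+H(P-I).
\end{equation}
The matrix $W$ is nonnegative and $W\one=\one$. Let $x$ and $x^+$ be the holders' values before and after the round, and let $u$ be their displacements in local training. By \eqref{eq:agg}, $x^+=Px+B(x^+-x)+u$, that is,
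\begin{equation}\label{eq:lin}
x^+=Wx+Hu .
\end{equation}
We use two properties of the schedule.

\textit{Independence.} Given the order, the pairs $(P_k,B_k)$ are independent, and the law of $P$ does not depend on the order. Column $k$ of $H$, and hence $h_k$, depends only on the rows after $k$.

\textit{Symmetry.} The law of $(P,B)$ is invariant under permutations of the holders. For each matrix or row vector $X$ used below, $\E X^\top X$ is therefore a combination of $I$ and $\Pi$. Taking traces gives
\begin{equation}\label{eq:sym}
\E\|Xv\|^2=\frac{\E\|X\Pi\|_F^2}{\nu-1}\|v\|^2\qquad\text{for fixed }v\perp\one .
\end{equation}
Also $\E P_{kj}=q/\nu$ for $j\ne k$, so $\bar P:=\E P=I-q\Pi$. Since $\|P_k\|^2=P_{kk}$,
\begin{equation}\label{eq:frob}
\E\|P_k\|^2=1-q+\frac q\nu,\qquad
\E\|P\Pi\|_F^2=(\nu-1)(1-q),\qquad
\E\|P-\bar P\|_F^2=(\nu-1)q(1-q).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:q}]
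Let $\phi=M/(K-1)$, so that $\E D=(\nu-1)\phi$ and $\beta_\nu=(1-\phi)/(\nu\phi)$. Jensen's inequality gives $q\le\nu\phi/(1+(\nu-1)\phi)$. For holders $j\neq k$, we have $\E[D_k+1\mid j\in\Gc_k]\le2+(\nu-2)\phi$. Hence $q=\nu\E P_{kj}\ge\nu\phi/(2+(\nu-2)\phi)$. These two bounds are \eqref{eq:q}.

Put $\kappa=\E[\one^\top H\one]/\nu\ge1$. The quantity $\one^\top B^r\one$ is a sum over the $\binom{\nu}{r+1}$ increasing chains of holders. The $r$ factors of a chain lie in distinct rows. Given the order, each has mean at most $q/\nu$, with equality under full reuse. Summing over $r$ gives \eqref{eq:kappa}, since $(e^q-1)/q\le e-1$.

Independence gives $\E[H(P-\bar P)]=\sum_k\E[(He_k)(P_k-\bar P_k)]=0$. By symmetry, $\operatorname{tr}H=\nu$ and \eqref{eq:W},
\begin{equation}\label{eq:means}
\E H=\kappa(I-\Pi)+\vartheta\Pi,\qquad \E W=I-q\vartheta\Pi,\qquad
\vartheta=1-\frac{\kappa-1}{\nu-1}\in\Big[\frac14,1\Big].
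\end{equation}
The claim about the mean displacement now follows from \eqref{eq:lin}.
\end{proof}

\subsection{Auxiliary Lemmas and Proofs}
Call a random vector $u$ \textit{causal} if, given the order, each $u_k$ is independent of the collection of rows after $k$. Quantities computed by the clients during their training form causal vectors.

\begin{lemma}\label{lem:H}
The following bounds hold, also conditionally on the order:
\begin{enumerate}
\item[(a)] $\E\|Hu\|^2\le13\,\E\|u\|^2$ for every causal $u$;
\item[(b)] $\E\|(H-I)e_k\|^2\le13(1-q+1/\nu)$;
\item[(c)] $h_k\ge1$ and $\E h_k^2\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the order and number the holders accordingly.

(a) The row sums of $B^r$ are at most one, so $\|B^ru\|^2\le\sum_j(\one^\top B^re_j)u_j^2$. The factor $\one^\top B^re_j$ depends only on rows after $j$. Its mean is at most $\binom{\nu}{r}\nu^{-r}\le1/r!$. Thus $\E\|B^ru\|^2\le\E\|u\|^2/r!$. Apply Minkowski's inequality and $\sum_r(r!)^{-1/2}<3.5$.

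(b) We have $(H-I)e_k=H(Be_k)$, and $Be_k$ is causal. Moreover $\E\|Be_k\|^2\le\sum_j\E P_{jk}^2=\E\|P_k\|^2$. Use (a) and \eqref{eq:frob}.

(c) From $h=\one+B^\top h$,
\[
1\le h_j\le1+\frac q\nu\sum_{k>j}h_k+\sum_{k>j}\Big(P_{kj}-\frac q\nu\Big)h_k .
\]
By independence, the terms of the last sum are orthogonal, and the $k$-th has second moment at most $\E h_k^2/\nu$. Therefore $\E h_j^2\le3+\frac6\nu\sum_{k>j}\E h_k^2$. Backward induction gives $\E h_j^2\le3e^6$.
\end{proof}

\begin{lemma}\label{lem:mix}
For every fixed unit vector $v\perp\one$:
\begin{enumerate}
\item[(a)] $\E\|Wv\|^2\le1-q/4$;
\item[(b)] $\E\|HPv\|^2\lesssim1-q$ and $\E\|Wv\|^2\lesssim1-q+1/\nu$;
\item[(c)] $q(1-q)\le\E\big(h^\top(P-\bar P)v\big)^2\lesssim q(1-q)$;
\item[(d)] $\E(h^\top Pv)^2\lesssim1-q$ and $\E(\one^\top Wv)^2=\E\big(h^\top(P-I)v\big)^2\lesssim q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Row $W_k$ is the average of $D_k+1$ rows. These are $e_k^\top$ and, for each holder $l\in\Gc_k$, either $e_l^\top$ or the earlier row $W_l$. We claim that $W_{kj}\le1/2$ for $j\ne k$, and use induction along the order. In column $j$, the row $e_k^\top$ contributes $0$, the neighbor $j$ (if present) at most $1$, and every other neighbor at most $1/2$. The average is at most $1/2$, as claimed.

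If $D_k\ge1$, it follows that $W_{kk}\le(1+D_k/2)/(1+D_k)\le3/4$, so $\|W_k\|^2\le3/4$. Since $\mathbb P(D_k\ge1)\ge q(\nu-1)/\nu$,
\[
\E\|W\Pi\|_F^2=\E\|W\|_F^2-1\le(\nu-1)(1-q/4).
\]
Now apply \eqref{eq:sym}.

(b) The vector $Pv$ is causal and $\E\|Pv\|^2=1-q$, which gives the first bound. For the second, write $Wv=HPv-(H-I)v$ and use Lemma~\ref{lem:H}(b) with \eqref{eq:sym}.

(c) The terms of $h^\top(P-\bar P)=\sum_kh_k(P_k-\bar P_k)$ are orthogonal, because the earlier of any two centered rows is independent of the other factors. Given the order, the second moment of the sum is thus $\sum_k\E h_k^2\,\E\|P_k-\bar P_k\|^2$. Use Lemma~\ref{lem:H}(c), \eqref{eq:frob} and \eqref{eq:sym}, noting that $(P-\bar P)\Pi=P-\bar P$.

(d) We have $Pv=(P-\bar P)v+(1-q)v$ and $(P-I)v=(P-\bar P)v-qv$. Also $\E(h^\top v)^2\lesssim1$ by \eqref{eq:sym} and Lemma~\ref{lem:H}(c). Combine these facts with (c).
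\end{proof}

We now decompose one round. For coordinate $i$, let $w=\w^t[i]$, let $g_k=\partial_if_k(\m_k^t\odot\w^t)$, and let $\bar g$ be the mean of $g$ over the holders. Write the local displacement as $u=-\gamma(g+r+\xi)$. Here $r_k$ is the average of $\partial_if_k(\z_{k,\tau}^t)-g_k$ over $\tau<E_l$, and $\xi_k$ is the average gradient noise. Both $r$ and $\xi$ are causal.

We measure disagreement from the offset that local training creates:
\[
o=-\gamma\Pi g,\qquad v=\Pi x-o .
\]
Old and newly trained models both carry this offset, so it cancels when one replaces the other. Precisely, $W+H=HP+I$ turns \eqref{eq:lin} into
\begin{align}
x^+-w\one-o&=Wv+HPo-\gamma H(\bar g\one+r+\xi),\label{eq:xplus}\\
y-w\one&=Wv+HPo-\gamma(H-I)(\bar g\one+r+\xi),\label{eq:y}\\
\one^\top(x^+-x)&=\one^\top Wv+h^\top Po-\gamma h^\top(\bar g\one+r+\xi),\label{eq:move}
\end{align}
where $y=x^+-u$ is the vector of aggregated values. These identities also hold for a single holder, with $P=W=H=\kappa=1$ and $o=v=0$.

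Given the whole schedule, the $\xi_k$ are centered and orthogonal. Given the order, $\xi_k$ is independent of column $k$ of $H$. Lemma~\ref{lem:H}(b,c) therefore gives
\begin{equation}\label{eq:noise}
\E(h^\top\xi)^2\lesssim\E\|\xi\|^2,\qquad
\E\|(H-I)\xi\|^2\lesssim(1-q+1/\nu)\,\E\|\xi\|^2 .
\end{equation}

From now on expectations are unconditional, and a subscript $i$ indicates the coordinate. Put
\[
\Lambda_t=G_t+\mu^2Z_t,\qquad
\Theta^t=\frac1K\sum_i\|v_i\|^2,\qquad\Theta_t=\E\Theta^t,\qquad
A_t=\frac1K\sum_k\E\|\m_k^t\odot(\w^{t+}-\w^t)\|^2 .
\]
Since $\partial_iF^t(\w^t)=n_i^t\bar g_i/K$, the assumptions give
\begin{equation}\label{eq:sums}
\E\sum_i\frac{n_i^t\bar g_i^2}{K}=G_t,\qquad
\sum_i\frac{\|o_i\|^2}{K}\le\gamma^2\zeta^2,\qquad
\E\sum_i\frac{\|r_i\|^2}{K}\le\mu^2Z_t,\qquad
\E\sum_i\frac{\|\xi_i\|^2}{K}\le s^2 .
\end{equation}
Finally, put $p=1/(1+2\beta)$ and $\alpha=1-p+1/n$. By \eqref{eq:q} and $\nu\beta_\nu=n\beta$, each coordinate with $\nu\ge n$ holders satisfies
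\begin{equation}\label{eq:unif}
q\ge p,\qquad 1-q+\frac1\nu\le\alpha,\qquad\frac q\nu\le\frac1{\nu+n\beta}\le\frac{2p}n .
\end{equation}

\begin{lemma}\label{lem:avg}
Let bars on $A,Z,\Theta,\Lambda$ denote averages over $t<T$, and let $J=\frac1T\big(\Xi^0+\sum_{t<T-1}\E(\Xi^{t+1}-\Xi^{t+})_+\big)$. Under Assumptions~\ref{as:smooth} to~\ref{as:het}, if $\mu\gamma/p\le c$, then
\begin{equation}\label{eq:avg}
\bar A\lesssim\gamma^2\big(V+\bar\Lambda/p\big)+J,\qquad
\bar Z\lesssim\gamma^2\big(U+V+\bar\Lambda/p^2\big)+J/p .
\end{equation}
\end{lemma}
\begin{proof}
All second moments are finite, since the gradients grow at most linearly.

\textit{Step 1: movement and drift.} We have $A_t=\frac1K\E\sum_i(\one^\top(x_i^+-x_i))^2/n_i^t$. In \eqref{eq:move}, use Lemma~\ref{lem:mix}(d) and \eqref{eq:noise}. For $u'=\bar g\one+r$, use $(h^\top u')^2\le\nu\|Hu'\|^2$ and Lemma~\ref{lem:H}(a). With \eqref{eq:sums} and \eqref{eq:unif}, this gives
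\begin{equation}\label{eq:A}
A_t\lesssim\frac pn\Theta_t+\gamma^2\Big[\frac{(1-p)\zeta^2}{n}+\frac{s^2}{n_0}+\Lambda_t\Big].
\end{equation}
For $\tau\le E_l-1=\iota E_l$, splitting each local gradient as above gives
\[
\frac1K\sum_k\E\|\z_{k,\tau}^t-\z_{k,0}^t\|^2\le3\eta^2\big[\tau^2(G_t+\zeta^2)+\tau^2\mu^2Z_t+\tau\sigma_l^2\big]\le3\iota\gamma^2(\Lambda_t+\zeta^2+s^2).
\]
Bounding \eqref{eq:y} by Lemma~\ref{lem:mix}(b), Lemma~\ref{lem:H}(a) and \eqref{eq:noise}, we conclude that
\begin{equation}\label{eq:Z}
Z_t\lesssim\alpha\Theta_t+\gamma^2\big[(1-p+\iota)\zeta^2+(\alpha+\iota)s^2+\Lambda_t\big].
\end{equation}

\textit{Step 2: contraction.} Let $\Theta^{t+}=\frac1K\sum_i\|\Pi x_i^+-o_i\|^2$. The vector $\Pi x^+-o$ is the projection of \eqref{eq:xplus}, so its norm is at most the norm of that expression. The cross term between $Wv$ and $H\xi$ has mean zero. Apply Young's inequality with parameter $p/8$ to the remaining cross term with $Wv$. Lemma~\ref{lem:mix}(a,b) and Lemma~\ref{lem:H}(a) yield
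\begin{equation}\label{eq:contr}
\E\Theta^{t+}\le(1-p/8)\Theta_t+C\gamma^2\Big[\frac{(1-p)\zeta^2+\Lambda_t}{p}+s^2\Big].
\end{equation}
If no mask changes after round $t$, only the offsets change, and smoothness gives
\[
\Theta^{t+1}\le\Big(1+\frac p{16}\Big)\Theta^{t+}+\frac{C\gamma^2\mu^2}{pK}\sum_k\|\m_k^t\odot(\w^{t+}-\w^t)\|^2 .
\]
If a mask changes, we use
\[
\Theta^{t+1}\le\Big(1+\frac p{40}\Big)\Xi^{t+1}+\frac{C\gamma^2\zeta^2}{p},\qquad
\Xi^{t+}\le\Big(1+\frac p{40}\Big)\Theta^{t+}+\frac{C\gamma^2\zeta^2}{p}.
\]
These imply $\Theta^{t+1}\le(1+p/16)\Theta^{t+}+2(\Xi^{t+1}-\Xi^{t+})_++C\gamma^2\zeta^2/p$. Both cases hold pathwise. Combined with \eqref{eq:contr}, they give a recursion for $\Theta_t$ with contraction factor $1-p/16$. Summing it and using $\Theta_0\le2\Xi^0+2\gamma^2\zeta^2$,
\begin{equation}\label{eq:Theta}
\bar\Theta\lesssim\frac{\gamma^2}{p^2}\Big[\Big(1-p+\frac QT\Big)\zeta^2+ps^2+\bar\Lambda+\mu^2\bar A\Big]+\frac Jp .
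\end{equation}

\textit{Step 3: substitution.} Insert \eqref{eq:A} into \eqref{eq:Theta}. The resulting multiple of $\bar\Theta$ on the right has coefficient at most $C(\mu\gamma/p)^2$ and is absorbed on the left. The other new terms are dominated by those already present. Put $\hat\beta=\beta+Q/T$. Since $(1-p)/p=2\beta$ and $Q\le T$, we have $(1-p+Q/T)/p\le4\hat\beta$. Hence
\[
p\bar\Theta\lesssim\gamma^2\big[\hat\beta\zeta^2+s^2+\bar\Lambda/p\big]+J .
\]
Substitution into \eqref{eq:A} gives the first claim. For the second, substitute into \eqref{eq:Z} and use $\alpha\le2$, $\alpha/p\le3\beta+1/n$ and $(\beta+1/n)\hat\beta\le\beta+\beta^2+\hat\beta/n$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:upper} and Corollary~\ref{cor:free}}\label{app:upper}
Smoothness of the losses gives
\[
\E\big[F^t(\w^{t+})-F^t(\w^t)\big]\le\frac1K\E\sum_i\bar g_i\one^\top(x_i^+-x_i)+\frac\mu2A_t .
\]
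Condition on the history before round $t$. In \eqref{eq:move}, the terms $\one^\top Wv$ and $h^\top Po$ have mean zero by symmetry, $h^\top\xi$ has mean zero, and $\E h^\top\one=\kappa\nu\ge\nu$. Moreover $|\bar g\,h^\top r|\le\frac12\nu\bar g^2+\frac12\|Hr\|^2$. By Lemma~\ref{lem:H}(a) and \eqref{eq:sums},
\[
\E\big[F^t(\w^{t+})-F^t(\w^t)\big]\le-\frac\gamma2\Lambda_t+7\gamma\mu^2Z_t+\frac\mu2A_t .
\]
Average over $t$ and apply Lemma~\ref{lem:avg}. The positive multiples of $\gamma\bar\Lambda$ have coefficient at most $C\mu\gamma/p$. For small $c$, we obtain
\begin{equation}\label{eq:master}
\frac1T\sum_{t<T}\E\big[F^t(\w^{t+})-F^t(\w^t)\big]\le-\frac\gamma4\bar\Lambda+C\big(\mu\gamma^2V+\mu^2\gamma^3U+\mu J\big).
\end{equation}
By \eqref{eq:Delta}, the left side is at least $-\Delta/T$, and $\mu J\le\Delta/T$. This proves \eqref{eq:upper}. Inserting the stated $\gamma$ gives \eqref{eq:tuned}.

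For Corollary~\ref{cor:free}, write $F=F^0$ and $\underline f=\frac1K\sum_k\inf f_k$. With fixed masks, the proof above uses Assumption~\ref{as:het} only through $\frac1K\E\sum_i\|o_i\|^2\le\gamma^2\zeta^2$ in each round $t<T$. Since $\|\nabla f_k\|^2\le2\mu(f_k-\inf f_k)$, this holds with $\zeta^2=4\mu\Delta$ whenever
\begin{equation}\label{eq:boot}
\E F(\w^t)-\underline f\le2\Delta .
\end{equation}
Inequality \eqref{eq:boot} holds at $t=0$. Suppose that it holds for all $t<T'$, where $T'\le T$. Apply \eqref{eq:master} with horizon $T'$ and $J=0$. The product of the horizon and $V$ is nondecreasing in the horizon, so
\[
\E F(\w^{T'})-F(\w^0)\le CT(\mu\gamma^2V+\mu^2\gamma^3U)\le C(c^2+c^3)\Delta\le\Delta
\]
for small $c$. By induction, \eqref{eq:boot} holds in every round, and \eqref{eq:tuned} follows. \qed

\subsection{Proof for Theorem~\ref{thm:lower}}\label{app:lower}
Form $\lfloor K/n\rfloor$ disjoint groups of $n$ clients. Group $i$ holds only coordinate $i$, and all groups receive the same $n$ univariate losses. The remaining clients hold nothing and have zero loss. All models start at $0$. The groups evolve with the same law and contain at least half of the clients. Up to a factor in $[1/2,1]$, the quantities $G_t$ and $Z_t$ therefore equal their averages within one group.

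We study one group, so $\nu=n$, and write $w^t$ for its mean. The hypotheses give $\beta\ge1/n$ and $\beta\ge1/T$. With \eqref{eq:q}, we get
\begin{equation}\label{eq:pars}
q\asymp p,\qquad \beta\le\frac{1-q}{q}\le2\beta,\qquad V\asymp\frac{s^2+\beta\zeta^2}{n}\lesssim U .
\end{equation}
Let $b=\zeta\Pi\varepsilon$, where $\varepsilon\in\{\pm1\}^n$ is uniform and is drawn once, before training. Then $\|b\|^2\le n\zeta^2$, $\E\|b\|^2=(n-1)\zeta^2$ and $|b_k|\le2\zeta$. Expectations include $b$, so any lower bound on the expected error is attained by some fixed $b$. The gradient noise consists of independent uniform signs times $\sigma_l$. We use Khintchine's inequality \cite{szarek}: for independent uniform signs, $\E|\sum_ja_j\varepsilon_j|\ge(\frac12\sum_ja_j^2)^{1/2}$.

We first study the auxiliary process with linear losses $b_kz$. Its iterates carry hats, and $\hat x^{t+1}=W\hat x^t-\gamma H(b+\xi)$.

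\begin{lemma}\label{lem:row}
Let $\Gamma=(W+q(H-I))\Pi$. For every $\lambda\ge0$, we have $\E\|\Gamma_k+\lambda\Pi_k\|\gtrsim\sqrt{1-q}+\lambda$.
\end{lemma}
\begin{proof}
By \eqref{eq:means}, $\E\Gamma=(1-q)\Pi$. Jensen's inequality gives the lower bound $(1-q+\lambda)/\sqrt2$, which suffices if $\beta>1/3$. It remains to prove a lower bound $c\sqrt\beta$ when $\beta\le1/3$. In this case $n\ge3$.

Given the order, group the holders after $k$ into consecutive pairs. The expected number of pairs is at least $n/9$. Modify $\Gc_k$ by exchanging the two members of every pair, and mark the resulting matrices with a prime. This preserves the law of the schedule. It leaves $D_k$, $B_k$ and all earlier rows unchanged, because the reuse rule sees only prior neighbors. Therefore $\Gamma_k-\Gamma_k'=P_k-P_k'$. If $Y\le D_k$ pairs have exactly one member in $\Gc_k$, then
\[
2\,\E\|\Gamma_k+\lambda\Pi_k\|\ge\E\|P_k-P_k'\|=\E\frac{\sqrt{2Y}}{D_k+1}\ge\frac{(\E Y)^2}{\E(D_k+1)^{5/2}},
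\]
where the last step is the Cauchy--Schwarz inequality.

With $\phi=M/(K-1)\le1/2$, we have $1/(2\beta)\le n\phi\le1/\beta$. Each pair is split with probability at least $2\phi(1-\phi)\ge\phi$, so $\E Y\ge1/(18\beta)$. The $j$-th factorial moment of the hypergeometric variable $D_k$ is at most $(n\phi)^j$. Hence $\E(D_k+1)^3\lesssim\beta^{-3}$ and $\E(D_k+1)^{5/2}\lesssim\beta^{-5/2}$. The ratio above is thus at least $c\sqrt\beta$.
\end{proof}

\begin{lemma}\label{lem:flat}
There is $t_0\lesssim\beta+1/\beta$ such that, for all $t\ge t_0$ and all $k$,
\[
\text{(a)}\quad\E(\hat w^{t+1}-\hat w^t)^2\gtrsim\gamma^2V,\qquad\qquad
\text{(b)}\quad\frac1{E_l}\sum_{\tau<E_l}\E|\hat z_{k,\tau}^t-\hat w^t|\gtrsim\gamma\sqrt U .
\]
\end{lemma}
\begin{proof}
Put $\varrho=1-q\vartheta\in[1-q,1-q/4]$ and $x^*=-\gamma b/q$. By \eqref{eq:means}, $\E[\Pi\hat x^t\mid b]=(1-\varrho^t)x^*$. Choose $t_0$ so that $\varrho^{t_0}\le c(1-q)$ with $c$ small. We can take $t_0\lesssim(1+\beta)(1+\log(1+1/\beta))\lesssim\beta+1/\beta$.

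(a) We have $n(\hat w^{t+1}-\hat w^t)=h^\top((P-I)\hat x^t-\gamma b)-\gamma h^\top\xi$. The two terms are orthogonal. The second has second moment at least $\gamma^2ns^2$, since $h_k\ge1$. Given $b$ and the schedule of round $t$, the first has mean
\[
h^\top(P-\bar P)x^*-\varrho^th^\top(P-I)x^* .
\]
By Jensen's inequality and Lemma~\ref{lem:mix}(c,d), its second moment is at least $\frac14q(1-q)\E\|x^*\|^2\gtrsim\gamma^2n\beta\zeta^2$. Divide by $n^2$ and use \eqref{eq:pars}.

(b) Write
\[
L=\hat z_{k,\tau}^t-\hat w^t=W_k\Pi\hat x^t-\gamma(H-I)_k(b+\xi)-\eta\tau b_k-\eta N_{k,\tau},
\]
where $N_{k,\tau}$ is the sum of the first $\tau$ noise terms of client $k$ in round $t$. Given $b$ and the schedule of round $t$, the mean of $L$ is $(\Gamma_k+\frac{q\tau}{E_l}\Pi_k)x^*-\varrho^tW_kx^*$. The last term is at most $2\varrho^t\gamma\zeta/q$ in absolute value. The inequalities of Jensen and Khintchine, with Lemma~\ref{lem:row}, give
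\begin{equation}\label{eq:Lhet}
\E|L|\gtrsim\gamma\zeta\Big(\frac{\sqrt{1-q}}{q}+\frac\tau{E_l}\Big)\ge\gamma\zeta\Big(\sqrt{\beta+\beta^2}+\frac\tau{E_l}\Big).
\end{equation}

Given all schedules, $L$ is a linear form in independent signs. Its conditional variance is at least
\[
\gamma^2s^2\Big(\frac\tau{E_l}+\|(H-I)_k\|^2+\sum_{j=1}^t\|\chi_j\|^2\Big),\qquad
\chi_j=W_k\Pi\,W^{(t-1)}\cdots W^{(t-j+1)}H^{(t-j)},
\]
where superscripts in parentheses denote rounds. Given the schedule of round $t$, the mean of $\chi_j$ is $\vartheta\varrho^{j-1}W_k\Pi$. Also $\sum_{j=1}^t\varrho^{2j-2}\ge1/(4q)$. Khintchine's inequality, followed by Jensen's inequality for the Euclidean norm, gives
\[
\E|L|\gtrsim\gamma s\Big(\sqrt{\tau/E_l}+\E\|(H-I)_k\|+q^{-1/2}\,\E\|W_k\Pi\|\Big).
\]
If $\beta\ge1$, then $\E\|W_k\Pi\|\ge\varrho/\sqrt2\ge1/(2\sqrt2)$ and $q^{-1/2}\ge\sqrt\beta$. If $\beta<1$, the last two terms sum to at least $\E\|\Gamma_k\|\gtrsim\sqrt\beta$. In both cases, $\E|L|\gtrsim\gamma s(\sqrt{\tau/E_l}+\sqrt\beta)$.

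Combine this with \eqref{eq:Lhet} and average over $\tau$. The average of $\tau/E_l$ is $\iota/2$, and $\iota\ge\sqrt{\iota/2}$ because $\iota=0$ or $\iota\ge1/2$. This proves (b).
\end{proof}

\textit{Step 1: a slow instance.} Give every holder the same loss, without noise. Its derivative equals $-g_0$ on $(-\infty,4\gamma g_0T]$, rises to $0$ with slope $\mu$, and then stays at $0$. Choose $g_0>0$ so that the initial gap $g_0^2(4\gamma T+1/(2\mu))$ equals $\Delta$. All iterates are nonnegative. By \eqref{eq:lin} and \eqref{eq:means}, $\E w^t\le\kappa\gamma g_0t\le2\gamma g_0T$. Markov's inequality shows that the derivative at $w^t$ is $-g_0$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:slow}
G_t\ge g_0^2/4\gtrsim\min\{\mu\Delta,\Delta/(\gamma T)\}\qquad(t<T).
\end{equation}

\textit{Step 2: a fluctuating instance.} Let $\ell=\min\{\mu,\delta p/\gamma\}$, where $\delta$ is a small absolute constant fixed in Step 3. Until then, no constant depends on $\delta$. We may assume $\delta pT\ge1$ and $T\ge4t_0$. If $\gamma\ell T<1$, then $\ell=\mu$ and \eqref{eq:slow} already gives \eqref{eq:lower}. So assume $\gamma\ell T\ge1$, and take
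\[
f_k(z)=\psi(z)+b_kz,\qquad\psi'(z)=\frac\ell4(3z+|z|).
\]
These losses are convex and $\ell$-smooth. They satisfy Assumption~\ref{as:het}, their initial gap is zero, and $\ell|z|/2\le|\psi'(z)|\le\ell|z|$.

Let $X$ be the average of $\E(w^t)^2$ over $t<T$. Let $\Omega$ be the average of $\E(z_{k,\tau}^t)^2$ over $t<T$, $k$ and $\tau<E_l$. Apply Lemma~\ref{lem:avg} for each $b$, with smoothness constant $\ell$ and $J=0$, and average over $b$. This gives $\bar Z\lesssim\gamma^2U+\delta^2(X+\bar Z)$. For small $\delta$, therefore,
\begin{equation}\label{eq:Omega}
\Omega\lesssim X+\gamma^2U .
\end{equation}

Run the auxiliary process with the same $b$, schedules and noise. Let $d^t=x^t-\hat x^t$, and let $a_k^t$ be the average of $\psi'(z_{k,\tau}^t)$ over $\tau$. The vector $a^t$ is causal, and $d^{t+1}=Wd^t-\gamma Ha^t$. By Lemmas~\ref{lem:H}(a) and~\ref{lem:mix}(a),
\[
(\E\|\Pi d^{t+1}\|^2)^{1/2}\le(1-q/8)(\E\|\Pi d^t\|^2)^{1/2}+4\gamma(\E\|a^t\|^2)^{1/2}.
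\]
Since $d^0=0$, Young's convolution inequality gives
\begin{equation}\label{eq:d}
\frac1{nT}\sum_{t<T}\E\|\Pi d^t\|^2\lesssim(\gamma\ell/p)^2\,\Omega\le\delta^2\Omega .
\end{equation}
The two processes are related by
\begin{align}
w^{t+1}-w^t&=\hat w^{t+1}-\hat w^t+\frac1n\big(\one^\top W\Pi d^t-\gamma h^\top a^t\big),\label{eq:winc}\\
\epsilon_{k,\tau}^t:=(z_{k,\tau}^t-w^t)-(\hat z_{k,\tau}^t-\hat w^t)&=W_k\Pi d^t-\gamma(H-I)_ka^t-\eta\sum_{\tau'<\tau}\psi'(z_{k,\tau'}^t).\notag
\end{align}
By \eqref{eq:d} and the same two lemmas, the average of $\E(\epsilon_{k,\tau}^t)^2$ is at most $C\delta^2\Omega$. Given $b$ and the history before round $t$, every term on the right of \eqref{eq:winc} except $-\gamma h^\top a^t/n$ has mean zero. Finally, fix an integer $T'\in[T/2,T-1]$ with $\E(w^{T'})^2\le3X$.

\textit{Step 3: the drift term.} The function $3z+|z|$ is $4$-Lipschitz. With $L=\hat z_{k,\tau}^t-\hat w^t$,
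\[
\frac4\ell\psi'(z_{k,\tau}^t)\ge3L+|L|-4|w^t|-4|\epsilon_{k,\tau}^t| .
\]
Multiply by $h_k$ and take expectations. We have $\E h_kL=0$, because $L$ is centered given all schedules. We also have $h_k\ge1$ and $\E h_k^2\le C$. Sum \eqref{eq:winc} over $t<T'$ and use Lemma~\ref{lem:flat}(b) with the Cauchy--Schwarz inequality:
\[
\sqrt{3X}\ge-\E w^{T'}=\frac\gamma n\sum_{t<T'}\E h^\top a^t\ge\gamma\ell T\big(c\gamma\sqrt U-C\sqrt X-C\delta\sqrt\Omega\big).
\]
Divide by $\gamma\ell T\ge1$, insert \eqref{eq:Omega}, and fix $\delta$ small enough. We obtain
\begin{equation}\label{eq:XU}
X\gtrsim\gamma^2U,\qquad\text{and hence}\qquad\Omega\lesssim X .
\end{equation}

\textit{Step 4: the leading term.} Expand
\[
\E(w^{T'})^2=\sum_{t<T'}\Big[2\,\E w^t(w^{t+1}-w^t)+\E(w^{t+1}-w^t)^2\Big].
\]
The cross terms sum to $-\frac{2\gamma}n\sum_{t<T'}\E w^th^\top a^t\ge-CT\gamma\ell\sqrt{X\Omega}$. For the squares, apply $(a+a')^2\ge a^2/2-a'^2$ to \eqref{eq:winc}. By Lemma~\ref{lem:flat}(a), Lemma~\ref{lem:mix}(d), Lemma~\ref{lem:H}(a) and \eqref{eq:d}, they sum to at least $T(c\gamma^2V-C\gamma^2\ell^2\Omega/p)$. Since $\Omega\lesssim X$ and $\gamma\ell\le p$,
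\[
3X\ge T\big(c\gamma^2V-C\gamma\ell X\big).
\]
As $\gamma\ell T\ge1$, this gives $X\gtrsim\gamma V/\ell$. Together with \eqref{eq:XU},
\[
\frac1T\sum_{t<T}G_t\ge\frac{\ell^2X}{8}\gtrsim\gamma\ell V+(\gamma\ell)^2U\asymp\theta V+\theta^2U .
\]
The worse of the two instances satisfies \eqref{eq:lower}.

\textit{Step 5: optimizing the stepsize.} Let $R_T\le\min\{\mu\Delta,U/(1+\beta)^2\}$. If $\theta=1/(1+\beta)$, then $\theta^2U\ge R_T$. If $\theta=\mu\gamma$, the arithmetic--geometric mean inequality gives $\Delta/(\gamma T)+\theta V+\theta^2U\gtrsim R_T$. This proves the lower bound in \eqref{eq:tight}.

For the upper bound, suppose first that $U>0$. Then $(\mu\Delta\sqrt U/T)^{2/3}\le U/(1+\beta)^2$ rearranges to
\[
(1+\beta)\mu\Delta/T\le(\mu\Delta\sqrt U/T)^{2/3}\le R_T,
\]
so \eqref{eq:tuned} gives the upper bound in \eqref{eq:tight}. The degenerate case $U=0$, that is $\sigma_l=\zeta=0$, has $R_T=0$ and is excluded from \eqref{eq:tight}; the bounds \eqref{eq:upper} and \eqref{eq:lower} hold there as stated. \qed

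\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{dai} R. Dai, L. Shen, F. He, X. Tian, and D. Tao, ``DisPFL: Towards communication-efficient personalized federated learning via decentralized sparse training,'' in \emph{ICML}, 2022.
\bibitem{long} Q. Long, Q. Wang, C. Anagnostopoulos, and D. Bi, ``Decentralized personalized federated learning based on a conditional `sparse-to-sparser' scheme,'' arXiv:2404.15943, 2024.
\bibitem{evci} U. Evci, T. Gale, J. Menick, P. S. Castro, and E. Elsen, ``Rigging the lottery: Making all tickets winners,'' in \emph{ICML}, 2020.
\bibitem{zhou} H. Zhou, T. Lan, G. Venkataramani, and W. Ding, ``Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction,'' arXiv:2310.08670, 2023.
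\bibitem{wu} F. Wu, X. Wang, Y. Wang, T. Liu, L. Su, and J. Gao, ``FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction,'' arXiv:2407.19389, 2024.
\bibitem{mast} Y. Demidovich, G. Malinovsky, E. Shulgin, and P. Richt\'arik, ``MAST: Model-agnostic sparsified training,'' arXiv:2311.16086, 2023.
\bibitem{ding} Y. Ding \emph{et al.}, ``Federated submodel optimization for hot and cold data features,'' arXiv:2109.07704, 2021.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020.
\bibitem{takezawa} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
\bibitem{versini} L. Versini, P. Mangold, and A. Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.
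\bibitem{devos} M. de Vos, S. Farhadkhani, R. Guerraoui, A.-M. Kermarrec, R. Pires, and R. Sharma, ``Epidemic learning: Boosting decentralized learning with randomized communication,'' in \emph{NeurIPS}, 2023.
\bibitem{elmrini} A. El Mrini, S. Farhadkhani, and R. Guerraoui, ``Robust and efficient collaborative learning,'' arXiv:2510.08311, 2025.
\bibitem{mosaic} S. Biswas \emph{et al.}, ``Mosaic learning: A framework for decentralized learning with model fragmentation,'' arXiv:2602.04352, 2026.
\bibitem{sha} S. Sha, S. Zhou, X. Wang, L. Kong, and G. Y. Li, ``Decentralized federated learning by partial message exchange,'' arXiv:2603.01730, 2026.
\bibitem{tian} Z. Tian, M. Xiao, and M. Skoglund, ``Resource-aware sub-network allocation for heterogeneous decentralized learning,'' arXiv:2610.22015, 2026.
\bibitem{lilyu} Y. Li and X. Lyu, ``Convergence analysis of sequential federated learning on heterogeneous data,'' in \emph{NeurIPS}, 2023.
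\bibitem{khaled} A. Khaled and P. Richt\'arik, ``Better theory for SGD in the nonconvex world,'' \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{woodworth} B. Woodworth \emph{et al.}, ``Is local SGD better than minibatch SGD?'' in \emph{ICML}, 2020.
\bibitem{glasgow} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' in \emph{AISTATS}, 2022.
\bibitem{szarek} S. J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, vol. 58, pp. 197--208, 1976.
\end{thebibliography}
\end{document}
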